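# MAXIMUM ENTROPY RECONSTRUCTION OF SPECTRAL LINES: RESOLUTION, RINGING AND THE CRITICAL ROLE OF FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

A positive continuous background carrying finitely many spectral lines is to be reconstructed on the $d$-dimensional torus from its exact Fourier coefficients of order $|k|\le N$. We treat the Boltzmann-Shannon entropy and the information measures $\int x^{q-p}|\nabla x|^p$, where either $p=0$, $q>1$ or $p>1$, $1\le q\le p$. These include the Fisher information. As $N\to\infty$, all of them give a line the same width, an explicit multiple of $N^{-1-d/2}$, and surround it with the same system of rings. We also find the asymptotics of the optimal values. For $d=1$ and a smooth background we prove a sharp trichotomy. The background is recovered if $p+3q<5$, and the reconstructions tend to zero in measure if $p+3q>5$. On the critical line, which contains the Fisher information, they converge in measure on no arc.

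*Key words.* Maximum entropy method, Fisher information, spectral lines, superresolution, convex duality, Bessel quadrature.

## 1. Introduction.

Let $T=(\mathbb R/2\pi\mathbb Z)^d$. We wish to reconstruct a spectrum or an image

$$\mu=f\,dt+\sum_{j=1}^n m_j\delta_{t_j}.\tag{1.1}$$

Throughout, the *background* $f$ is continuous and strictly positive, and the $n\ge1$ *lines* have distinct positions $t_j$ and masses $m_j>0$. The maximum entropy method selects a solution $x_N$ of

$$(P_N)\qquad\text{minimize } I(x)\quad\text{subject to}\quad x\ge0,\quad\int_Te^{-ik\cdot t}x\,dt=\int_Te^{-ik\cdot t}d\mu\quad(k\in\mathbb Z^d,\ |k|\le N),$$

where $|k|$ is the Euclidean norm. The objective $I$ is either the Boltzmann-Shannon information $H(x)=\int x\log x$ or one of the measures

$$I_{p,q}(x)=\int x^{q-p}|\nabla x|^p,\qquad p=0,\ q>1\quad\text{or}\quad p>1,\ 1\le q\le p.\tag{1.2}$$

The case $p=0$ is the $L_q$ spectral estimation of Ben-Tal, Borwein and Teboulle (1988). The Fisher information $I_{2,1}$, the Csiszár distances $I_{p,1}$ and the minimum slope criterion $I_{2,2}$ were studied on an interval by Borwein, Lewis and Noll (1996). One motive for using derivatives, which they trace to Silver (1992), is that this should smooth the reconstruction.

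When $\mu$ has a density of finite information, the reconstructions converge to it. See Borwein and Lewis (1991) for $H$, Theorem 2.2 of Borwein, Lewis and Noll (1996) for the Fisher information, and Noll (1995) for rates. That theorem has a second alternative, in which the values $V(P_N)$ tend to infinity and nothing is asserted about $x_N$. A single line puts us in this alternative. Yet the sharpness with which it renders lines is a principal reason for using maximum entropy.

The superresolution theorems of Donoho, Johnstone, Hoch and Stern (1992), Gamboa and Gassiat (1996), Lewis (1996), and Candès and Fernandez-Granda (2014) concern objects that are sparse or nearly determined by the data. Budišić and Putinar (2014) handle singular measures by transforming the moments first. For peaks on a background, Narayan and Nityananda (1986) describe Gaussian peak shapes and ripples on heuristic and numerical grounds. Burg's estimate, which has a closed form and is not treated here, has lines of width of order $N^{-2}$ on the circle (Lacoss 1971). We know of no earlier asymptotic description of the solutions of $(P_N)$ for the data (1.1).

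In §§2 and 3 we show that every one of our objectives gives the $j$th line the asymptotic root mean square radius

$$w_j=\Big(\frac{\kappa\, f(t_j)}{m_j}\Big)^{1/2}N^{-1-d/2},\qquad\kappa=\frac{4^{d+2}\,|S^{d-1}|\,\Gamma(d/2+2)^2}{d+2}.\tag{1.3}$$

Thus $\kappa=24\pi$ for $d=1$ and $\kappa=512\pi$ for $d=2$. This radius is far below the Rayleigh length $1/N$, but it is the largest that the data permit. To attain it, the reconstruction sweeps the nearby background onto spheres whose radii and masses do not depend on the objective.

In §4 we determine how far this ringing reaches when $d=1$ and $f$ is smooth. Here the objective does matter. In particular, for the Fisher information a single line, however weak, prevents convergence on every arc.

**Notation.** We write $f_j=f(t_j)$, and $\mathcal T_N$ for the real trigonometric polynomials with frequencies $|k|\le N$. The Fourier transform is $\hat u(\xi)=\int e^{-i\xi\cdot s}u(s)\,ds$. We fix a real radial Schwartz function $\omega$ with $\hat\omega=1$ for $|\xi|\le1$ and $\hat\omega=0$ for $|\xi|\ge2$, and put $\omega_R=R^d\omega(R\,\cdot)$. Constants $c,C>0$ do not depend on $N$.

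The integrand $\phi(x,v)=x^{q-p}|v|^p$, extended by lower semicontinuity to $x=0$, is convex and homogeneous of degree $q$. Hence $I_{p,q}^{1/q}$ is subadditive. For $p>1$ we have

$$I_{p,q}(x)=(p/q)^p\|\nabla y\|_p^p,\qquad y=x^{q/p},$$

with the value $+\infty$ unless $y\in W^{1,p}$. Proposition 2.4 shows that $(P_N)$ has a feasible point of finite information. Solutions then exist by the direct method, and uniqueness will not be needed. Any sequence of feasible points converges weak\* to $\mu$.

## 2. The resolution limit.

This section concerns the constraints alone. Let $x_N$ be any feasible sequence, extended periodically. Fix $j$, and magnify the $j$th line by introducing the measures

$$\nu_N=x_N(t_j+s/N)\,ds\quad\text{on }\mathbb R^d.$$

Call $Q$ a *test function* if it is continuous, $|Q(s)|\le C(1+|s|)^{-d-1}$, and $\hat Q$ vanishes outside the unit ball.

**LEMMA 2.1.** *For every test function, $\int Q\,d\nu_N=N^dm_jQ(0)+f_j\int Q\,ds+o(1)$.*

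PROOF. The function $N^d\sum_{l\in2\pi\mathbb Z^d}Q(N(t-t_j+l))$ has only frequencies $|k|\le N$. Its integral against $x_N$ is $\int Q\,d\nu_N$. Its integral against $\mu$ is $\int Q(s)f(t_j+s/N)\,ds+N^dm_jQ(0)+O(1/N)$. □

Put $\alpha=d/2+1$ and

$$B(s)=\big(\Gamma(\alpha+1)(4/|s|)^\alpha J_\alpha(|s|/2)\big)^2.$$

This is a classical extremal function for band-limited problems on the ball, taken in dimension $d+2$; compare Holt and Vaaler (1996). It is an even entire function of $|s|$ of exponential type 1, with $B(0)=1$ and $B=O(|s|^{-d-3})$. It has double zeros on the spheres $|s|=r_k$, where $r_1/2<r_2/2<\cdots$ are the positive zeros of $J_\alpha$, and $r_1>1$. By the Paley-Wiener theorem, $B$ and $|s|^2B$ are test functions. The formula $\int_0^\infty J_\alpha(z)^2dz/z=1/(2\alpha)$ gives $\int|s|^2B\,ds=\kappa$.

For $0<\eta\le1$ let $D_j(\eta)=\{|t-t_j|<\eta/N\}$, and define the normalized second moment

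$$v_j(\eta)=\frac1{m_jw_j^2}\int_{D_j(\eta)}|t-t_j|^2x_N\,dt=\frac1{\kappa f_j}\int_{|s|<\eta}|s|^2d\nu_N.$$

**PROPOSITION 2.2.** *Every feasible sequence satisfies*

$$\int|s|^2B\,d\nu_N\to\kappa f_j.\tag{2.1}$$

*For fixed $\eta\in(0,1]$, and with $C$ independent of $\eta$,*

$$\int_{D_j(\eta)}x_N=m_j+O(N^{-d}),\qquad\limsup_{N\to\infty}v_j(\eta)\le1+C\eta^2.\tag{2.2}$$

PROOF. Lemma 2.1 gives (2.1). The bound on $v_j$ follows since $1/B\le1+C\eta^2$ for $|s|\le\eta$. The lemma also gives $\int B\,d\nu_N=N^dm_j+O(1)$. As $|B-1_{\{|s|<\eta\}}|\le C_\eta|s|^2B$, the mass estimate follows from (2.1). □

To show that the bound on $v_j$ is sharp we need a quadrature formula. Let $\rho$ be the measure which spreads the mass

$$\rho_k=8\,|S^{d-1}|\,r_k^{d-2}\big/J_\alpha'(r_k/2)^2=O(k^{d-1})\tag{2.3}$$

uniformly over the sphere $|s|=r_k$, for $k=1,2,\dots$. The next lemma is derived in the Appendix from a formula of Frappier and Olivier.

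**LEMMA 2.3.** *There is a real constant $c_0$ such that every test function satisfies*

$$\int Q\,ds=c_0Q(0)+\frac\kappa{2d}\Delta Q(0)+\int Q\,d\rho.$$

**PROPOSITION 2.4.** *Let $0<\tau<1$, and let $u$ be a compactly supported radial probability density on $\mathbb R^d$ with $\int|s|^2u=1$. For large $N$ there is a feasible point*

$$z_N=g_N+\sum_jM_j(\tau w_j)^{-d}u\Big(\frac{t-t_j}{\tau w_j}\Big),\qquad M_j=m_j+O(N^{-d}),$$

*where $g_N$ is smooth, $c\le g_N\le C$, $|\nabla g_N|\le CN$, and $g_N\to f$ in $L_1$.*

PROOF. Define $a\in(0,1)$ by $a^{d+3}=\tau^2$. Applying Lemma 2.3 to $Q(a\,\cdot)$, we obtain a positive measure $\rho^a$ of polynomial growth such that

$$\int Q\,ds=a^dc_0Q(0)+a^{d+2}\frac\kappa{2d}\Delta Q(0)+\int Q\,d\rho^a$$

for Schwartz functions $Q$ with spectrum in $|\xi|\le1/a$. Choose a radial Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$ and spectrum in $|\xi|\le1/a-1$. The signed measure $\beta=a\chi\cdot(\rho^a-ds)$ decreases rapidly, and $\beta\ge-a\,ds$. Taking $Q=\chi e^{-i\xi\cdot s}$ gives, for some real $c_1$,

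$$\hat\beta(\xi)=c_1+\tau^2\kappa|\xi|^2/(2d),\qquad|\xi|\le1.$$

Let $\zeta$ be a nonnegative radial mollifier, and put $b=\beta*\zeta+\beta*(\omega-\omega*\zeta)$. This is a Schwartz function with $\hat b=\hat\beta$ on the unit ball. The second term tends to zero uniformly as the support of $\zeta$ shrinks, so we can fix $\zeta$ with $\inf b>-1$.

Now let $M_j=m_j-c_1f_jN^{-d}$ and $\epsilon=\tau w_jN$, so that $N^dm_j\epsilon^2=\tau^2\kappa f_j$. Since $\hat u(\epsilon\xi)=1-\epsilon^2|\xi|^2/(2d)+O(\epsilon^4)$, the function

$$R_j(\xi)=N^dm_j-N^dM_j\hat u(\epsilon\xi)-f_j\big(c_1+\tau^2\kappa|\xi|^2/(2d)\big)$$

tends to zero with all its derivatives, uniformly on bounded sets. Define $b_j$ by $\hat b_j=f_j\hat b+R_j\hat\omega$. Then $b_j\to f_jb$ in the Schwartz space, and

$$N^{-d}\hat b_j(k/N)+M_j\hat u(\tau w_jk)=m_j,\qquad|k|\le N.$$

Hence $z_N$ is feasible if we set

$$g_N(t)=(\omega_N*f)(t)+\sum_j\sum_{l\in2\pi\mathbb Z^d}b_j(N(t-t_j+l)).$$

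We have $\omega_N*f\to f$ uniformly, and the $j$th sum tends to zero uniformly outside any neighbourhood of $t_j$. The lower bound on $g_N$ therefore follows from $\inf b>-1$ and the continuity of $f$. The other properties are immediate. □

## 3. Line width and ringing.

From now on $x_N$ solves $(P_N)$. For $I=I_{p,q}$ put $\gamma=p+d(q-1)>0$. On $\mathbb R^d$ we have the scaling law $I(mw^{-d}u(\cdot/w))=m^qw^{-\gamma}I(u)$.

Let $c_*$ be the infimum of $I(u)$ over compactly supported probability densities with $\int|s|^2u=1$. By convexity, radial densities give the same infimum. Moreover $c_*>0$, since each such $u$ has mass at least $3/4$ in $|s|\le2$. For $p=0$ this suffices by Hölder's inequality. For $p>1$, a sequence with $I(u)\to0$ would approach constants in $L_1$ on every ball, by Poincaré's inequality for $u^{q/p}$. This is incompatible with total mass 1.

By scaling, every compactly supported $u\ge0$ of mass $m>0$ satisfies

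$$I(u)\ge c_*m^q\Big(\frac1m\int|s|^2u\Big)^{-\gamma/2}.\tag{3.1}$$

Put

$$L_N=c_*\sum_jm_j^qw_j^{-\gamma},\qquad\theta_j=c_*m_j^qw_j^{-\gamma}/L_N,\qquad e_N=\phi(x_N,\nabla x_N).$$

The $\theta_j$ are positive, do not depend on $N$, and sum to 1. Finally, let $G_j$ be the Gaussian probability density with centre $t_j$ and covariance $(w_j^2/d)\,\mathrm{Id}$, restricted to the period cube centred at $t_j$.

**THEOREM 3.1.** (a) *For $I=I_{p,q}$ we have $V(P_N)/L_N\to1$, and $e_N\,dt/L_N\to\sum\theta_j\delta_{t_j}$ weak\*.*

(b) *For $I=H$ we have*

$$V(P_N)=\int f\log f+\sum_jm_j\Big(\log m_j-\frac d2\log\frac{2\pi e\,w_j^2}d\Big)+o(1),\tag{3.2}$$

*and $\|x_N-f-\sum m_jG_j\|_1\to0$.*

(c) *In both cases $\liminf v_j(\eta)\ge1$ for all $j$ and all $\eta\in(0,1]$.*

PROOF. Consider first $I=I_{p,q}$. In Proposition 2.4 we have $I(g_N)=O(N^p)=o(L_N)$. Subadditivity of $I^{1/q}$ gives $\limsup I(z_N)/L_N\le\tau^{-\gamma}I(u)/c_*$. Optimizing in $u$ and $\tau$, we obtain

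$$\limsup V(P_N)/L_N\le1.\tag{3.3}$$

For the lower bound, fix $\eta$ and write $D_j=D_j(\eta)$. If $p=0$, let $u_j=x_N1_{D_j}$. If $p>1$, let $u_j=\chi^{p/q}x_N$, where $0\le\chi\le1$ is supported in $D_j$, equals 1 on $D_j(\eta/2)$, and has $|\nabla\chi|\le CN$. Then $u_j^{q/p}=\chi y$ with $y=x_N^{q/p}$. Ehrling's inequality on a ball, after scaling, says that for every $\delta>0$

$$N\|y\|_{L_p(D_j)}\le\delta\|\nabla y\|_{L_p(D_j)}+C_\delta N^{\gamma/p}\|y\|_{L_{p/q}(D_j)}.$$

The last norm is bounded, and $N^\gamma=o(L_N)$. In both cases, therefore,

$$I(u_j)\le\int_{D_j}e_N+o(L_N).\tag{3.4}$$

By (2.2), $u_j$ has mass $m_j+o(1)$. Its second moment about $t_j$ is at most $m_jw_j^2v_j(\eta)$. So (3.1) yields

$$\frac1{L_N}\int_{D_j}e_N\ge(1-o(1))\,\theta_jv_j(\eta)^{-\gamma/2}-o(1).\tag{3.5}$$

Combining (2.2), (3.3) and (3.5), and letting $\eta\to0$, proves (a). The same three estimates give $\liminf v_j(\eta)\ge1-C\eta^2$. Since $v_j$ is nondecreasing in $\eta$, this proves (c).

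Now let $I=H$, and let $H_N$ be the right side of (3.2) without the error term. In Proposition 2.4 take $u$ bounded, and write $z_N=g_N+\ell$. Then

$$0\le H(z_N)-H(g_N)-H(\ell)=\int_{\{\ell>0\}}g_N\log(1+\ell/g_N)+\ell\log(1+g_N/\ell)\le C\,|\{\ell>0\}|\log N\to0.$$

Also $H(g_N)\to H(f)$, and $H(\ell)=\sum M_j(\log M_j+H(u)-d\log(\tau w_j))$. Letting $u$ run through rescaled truncated Gaussians and $\tau\to1$, we get $\limsup(V(P_N)-H_N)\le0$.

For the lower bound we use $K(a,b)=a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Let $\Omega=T\setminus\bigcup D_j$. By (2.2), $x_N1_\Omega\to f$ weak\*. Inserting the formula for $\log G_j$ and the mass estimate in (2.2), we find

$$H(x_N)-H_N=\int_\Omega K(x_N,f)+\sum_j\int_{D_j}K(x_N,m_jG_j)+\frac d2\sum_jm_j(1-v_j(\eta))+o(1).$$

Every term on the right has lower limit at least $-C\eta^2$. This proves (3.2), and shows that every term has upper limit at most $C\eta^2$. Statement (c) follows as before. By the Cauchy-Schwarz inequality, $\limsup\|x_N-f-\sum m_jG_j\|_1\le C\eta$, and $\eta$ is arbitrary. □

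We can now show that width and ringing do not depend on the objective.

**THEOREM 3.2.** *Let $I$ be $H$ or any of the measures* (1.2)*. Then for each $j$,*

$$\int_{|t-t_j|<1/N}x_N\,dt\to m_j,\qquad\int_{|t-t_j|<1/N}|t-t_j|^2x_N\,dt\sim m_jw_j^2.$$

*Moreover, with $\rho$ as in* (2.3)*,*

$$x_N(t_j+s/N)\,ds\to f(t_j)\,\rho\quad\text{vaguely on }\mathbb R^d\setminus\{0\}.$$

PROOF. By Theorem 3.1(c), arbitrarily small balls about the origin exhaust the limit in (2.1). Hence

$$\int_{|s|\ge\eta}|s|^2B\,d\nu_N\to0\quad\text{for every }\eta>0.\tag{3.6}$$

In particular $v_j(1)-v_j(\eta)\to0$. The first two assertions follow from (2.2) and Theorem 3.1(c).

Fix $k$ and a homogeneous harmonic polynomial $Y$ of degree $l\ge0$. By the Paley-Wiener theorem,

$$Q(s)=\frac{Y(s)\,|s|^4B(s)}{(|s|^2-r_k^2)^2\prod_{i=1}^l(|s|^2-r_{k+i}^2)}$$

is a test function. It is a nonzero multiple of $Y$ on the $k$th sphere and vanishes on all the others.

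For $Y=1$ we have $Q\ge0$, so Lemma 2.1 bounds the mass of $\nu_N$ near the $k$th sphere. With (3.6), this shows that the $\nu_N$ are locally bounded on $\mathbb R^d\setminus\{0\}$, and that every vague limit point $\nu$ is carried by the spheres.

For general $Y$ we have $|Q|\le C\eta^2|s|^2B$ on $|s|\le\eta\le1$, and $|Q|\le C|s|^2B$ outside a large ball. By (2.1) and (3.6) we may pass to the limit in Lemma 2.1. Using Lemma 2.3 as well, we get

$$\int Q\,d\nu=f_j\int Q\,ds=f_j\int Q\,d\rho.$$

The harmonic polynomials span a dense space of continuous functions on each sphere, so $\nu=f_j\rho$. □

**COROLLARY 3.3.** *For the Fisher information,*

$$V(P_N)\sim\frac{d^2N^{d+2}}\kappa\sum_j\frac{m_j^2}{f(t_j)},\qquad\int_{|t-t_j|<1/N}|x_N-m_jG_j|\,dt\to0.$$

PROOF. Here $\gamma=2$. The Cramér-Rao inequality and truncation of a Gaussian give $c_*=d^2$, which proves the first statement.

With $u_j$ as in (3.4), put $Y(s)=(w_j^du_j(t_j+w_js)/m_j)^{1/2}$. Then $\|Y\|_2\to1$. By (2.2), (3.4) and Theorem 3.1(a),

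$$\limsup\int\big(4|\nabla Y|^2+d^2|s|^2Y^2\big)\le2d^2+C\eta^2.$$

The lowest eigenvalue of $-4\Delta+d^2|s|^2$ is $2d^2$. It is simple and isolated, with eigenfunction $e^{-d|s|^2/4}$. So $Y\ge0$ lies within $C\eta+o(1)$ of the normalized eigenfunction in $L_2$, and $\|u_j-m_jG_j\|_1\le C\eta+o(1)$. By (2.2), $x_N-u_j$ has mass $o(1)$ in $D_j(1)$. Let $\eta\to0$. □

## 4. Duality and the background.

By Theorem 3.1(b), the Boltzmann-Shannon estimates recover the background in $L_1$ away from the lines, in every dimension. For the measures (1.2) on the circle the answer is as follows.

**THEOREM 4.1.** *Let $d=1$, let $f$ be positive and of class $C^\infty$, and let $I=I_{p,q}$ as in* (1.2)*.*

(i) *If $p+3q<5$, then $x_N\to f$ in $L_1(J)$ for every closed arc $J$ containing no line.*

(ii) *If $p+3q=5$, then no subsequence of $(x_N)$ converges in measure on any arc.*

(iii) *If $p+3q>5$, then $x_N\to0$ in measure on $T$.*

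We keep these hypotheses throughout the section and write $x=x_N$, $e=e_N$, $V=V(P_N)$ and $E=V/N$. Now $\gamma=p+q-1$ and $V\asymp N^{3\gamma/2}$, so

$$E/N^p\asymp N^{(p+3q-5)/2}.\tag{4.1}$$

An oscillation of unit size and frequency $N$ has information of order $N^p$. We shall show that, in cases (ii) and (iii), the dual solution has size $E$ on most of the circle.

By Proposition 2.4, the value of $(P_N)$ is finite for all moment vectors near the given one. It is a convex function of the moments, so it has a subgradient. In other words, there is $\Lambda=\sum_{|k|\le N}\lambda_ke^{ikt}\in\mathcal T_N$ with

$$I(z)\ge I(x)+\int\Lambda(z-x)\quad\text{for all }z\ge0.\tag{4.2}$$

Let $r=x\,dt-\mu$ be the residual. Its total variation is bounded, and $\hat r(k)=0$ for $|k|\le N$.

For $p>1$, Hölder's inequality gives $\|(x^{\gamma/p})'\|_1\le CV^{1/p}$, whence $\|x\|_\infty\le CV^{1/\gamma}$. Consequently

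$$\int x^q\le CV^{1-p/\gamma}=o(E)\qquad(p>1).\tag{4.3}$$

Our first step is an identity of Pohozaev type, obtained by varying the independent variable.

**LEMMA 4.2.** *We have $\|\Lambda\|_1=O(V)$. For every smooth real function $\xi$ vanishing at all the $t_j$,*

$$\frac1V\int\xi\Lambda'\,dr\to-\frac{3\gamma}2\sum_j\theta_j\xi'(t_j).$$

PROOF. Let $h$ be continuous and $|\epsilon|$ small. In (4.2) take for $z$ a solution with background $f+\epsilon h$. Theorem 3.1(a) gives

$$\limsup\frac\epsilon V\int\Lambda h\le\sum_j\theta_j\big((1+\epsilon h(t_j)/f_j)^{-\gamma/2}-1\big).$$

Letting $\epsilon\to0$ from both sides, we obtain

$$\frac1V\int\Lambda h\to-\frac\gamma2\sum_j\theta_j\frac{h(t_j)}{f_j}.\tag{4.4}$$

The uniform boundedness principle now gives $\|\Lambda\|_1=O(V)$. Since $\xi(t_j)=0$, (4.4) also gives

$$\frac1V\int\xi\Lambda'\,d\mu=-\frac1V\int(\xi f)'\Lambda\to\frac\gamma2\sum_j\theta_j\xi'(t_j).$$

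Next let $z_\epsilon\,dt$ be the image of $x\,dt$ under $\Phi(t)=t+\epsilon\xi(t)$. Then

$$\int\Lambda z_\epsilon=\int(\Lambda\circ\Phi)\,x,\qquad I(z_\epsilon)=\int(\Phi')^{-\gamma}\phi(x,\,x'-x\Phi''/\Phi'),$$

where the second argument of $\phi$ is ignored if $p=0$. By (4.2), these two expressions have the same derivative at $\epsilon=0$. Hence

$$\int\xi\Lambda'x=-\gamma\int\xi'e+O\Big(\int e^{1-1/p}x^{q/p}\Big).$$

The error term is absent for $p=0$. For $p>1$ it is $o(V)$, by Hölder's inequality and (4.3). By Theorem 3.1(a), $V^{-1}\int\xi\Lambda'x\to-\gamma\sum\theta_j\xi'(t_j)$. Subtracting the two limits proves the lemma. □

The spectra of $\Lambda$ and $r$ are disjoint, and come close only near $\pm N$. This turns Lemma 4.2 into information about the whole circle.

**LEMMA 4.3.** (a) *There is an integer $K$ such that $\max_{N-K<k\le N}|\lambda_k|\ge cE$ for large $N$.*

(b) *There is a fixed trigonometric polynomial $g$, with $0\le g\le1$ and zeros exactly at the $t_j$, such that*

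$$\int g\Lambda(x-f)=O(E).\tag{4.5}$$

*If $p>1$, it satisfies $|g'|^p\le Cg^{p-1}$.*

PROOF. We have $\int\Lambda\,dr=\int\Lambda'\,dr=0$. For fixed $l\ge1$,

$$\int e^{ilt}\Lambda'\,dr=\sum_{N-l<k\le N}ik\lambda_k\hat r(-k-l)=iN\int e^{ilt}\Lambda\,dr+O(V),\tag{4.6}$$

because $|\lambda_k|\le\|\Lambda\|_1$. Complex conjugation gives the corresponding formulas for $l\le-1$.

Choose a real trigonometric polynomial $\xi$, of degree $K$ say, with $\xi(t_j)=0$ and $\xi'(t_j)=1$ for all $j$. By Lemma 4.2, $|\int\xi\Lambda'\,dr|\ge cV$. The first equality in (4.6) then proves (a).

For (b), let $g_0=\prod_j\sin^{2l}((t-t_j)/2)$ with an integer $l\ge\max(1,p/2)$. Consider $g=g_0h$, where $h$ is a strictly positive trigonometric polynomial. The conjugate function of $g$ takes the values

$$\tilde g(t_j)=\frac1{2\pi}\int g_0(t)h(t)\cot\frac{t_j-t}2\,dt.$$

As $h$ varies, the vectors $(\tilde g(t_j))_j$ form a convex cone in $\mathbb R^n$. If this cone were not all of $\mathbb R^n$, it would lie in a closed half-space through the origin. Some nontrivial combination $\sum a_j\cot((t_j-t)/2)$ would then be nonnegative. This is impossible, since the combination changes sign at a pole.

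We may therefore fix $h$ so that $\tilde g(t_j)=0$ for all $j$, and normalize it so that $g\le1$. Conjugation has the multiplier $-i\,\mathrm{sgn}\,k$, so (4.6) gives

$$N\int g\Lambda\,dr=\int\tilde g\Lambda'\,dr+O(V).$$

The right side is $O(V)$ by Lemma 4.2. Since $g(t_j)=0$, this is (4.5). The bound on $g'$ holds because the zeros of $g$ have order $2l\ge p$. □

Put $W=\Lambda$ if $p>1$, and $W=\Lambda-qf^{q-1}$ if $p=0$.

**LEMMA 4.4.** (a) *We have $\|g\Lambda\|_1=O(E+N^p)$. If $p>1$, then $\int ge=O(E)$. If $p=0$, then $\int g|W|\,|x-f|=O(E)$.*

(b) *If $p+3q\ge5$, then for $0<\delta<1/4$, with $C$ independent of $\delta$,*

$$\limsup_{N\to\infty}\ \mathrm{meas}\{|W|<\delta E\}\le C/\log(1/\delta).$$

PROOF. (a) Suppose $p=0$. Then (4.2) means that

$$x=(\Lambda_+/q)^{1/(q-1)}.\tag{4.7}$$

Hence $W$ and $x-f$ have the same sign. Since $f$ is bounded above and away from zero, each of $|W|$ and $|x-f|$ is bounded away from zero wherever the other is. The function $gf^{q-1}$ is smooth, so $\int gf^{q-1}dr=O(1/N)=O(E)$. Thus (4.5) gives $\int g|W||x-f|=O(E)$. Splitting at $|W|=1$ gives $\|g\Lambda\|_1=O(E+1)$.

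Suppose $p>1$, so that $E\to\infty$. Differentiating (4.2) along $z=(1+\epsilon g)x$ gives

$$\int g\Lambda x=q\int ge+O\Big(\int|g'|e^{1-1/p}x^{q/p}\Big).$$

By Young's inequality, the bound $|g'|^p\le Cg^{p-1}$ and (4.3),

$$\int g\Lambda x\ge\frac34\int ge-CE.\tag{4.8}$$

Next let $h$ be smooth with $f/2\le h\le2f$, and put $a=1/(4q)$. For small $\epsilon>0$, convexity and homogeneity of $\phi$ give the pointwise inequality

$$\phi\big(x+\epsilon gh,\,x'+\epsilon(gh)'\big)\le(1-\epsilon ag)^{1-q}e+\epsilon a^{1-q}g\,\phi(h,\,h'+hg'/g).$$

We insert $z=x+\epsilon gh$ in (4.2) and let $\epsilon\to0^+$, obtaining

$$\int gh\Lambda\le\frac14\int ge+C(1+\|h'\|_\infty^p).\tag{4.9}$$

With $h=f$, the estimates (4.5), (4.8) and (4.9) give $\int ge=O(E)$. From (4.5) and (4.8) we also get $\int gf\Lambda\ge-CE$.

Finally take $h=f+c\,\omega_{2N}*\mathrm{sgn}(g\Lambda)$ with $c$ small. Then $\|h'\|_\infty\le CN$. Since $g\Lambda\in\mathcal T_{2N}$ for large $N$, we have $\int gh\Lambda=\int gf\Lambda+c\|g\Lambda\|_1$. So (4.9) gives $\|g\Lambda\|_1=O(E+N^p)$.

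(b) Now $E\ge cN^p$ by (4.1). Let $A=\Lambda$ if $p>1$, and $A=\Lambda-\omega_{N/4}*(qf^{q-1})$ if $p=0$. Then $A\in\mathcal T_N$, $A-W\to0$ uniformly, and $\|gA\|_1\le CE$. Writing $A=\sum a_ke^{ikt}$, we have $a_k=\lambda_k$ for $k>N/2$.

Let $R(z)=\sum a_kz^{N-k}$, and let $S$ be the fixed polynomial formed in the same way from $g$. Then $F=RS/E$ satisfies $|F(e^{-it})|=g(t)|A(t)|/E$. Fix $\varrho\in(0,1)$ such that $S$ has no zero on $|z|=\varrho$. By Lemma 4.3(a) and Cauchy's estimates, $|F(z_0)|\ge c$ at some point $z_0$ of this circle.

By subharmonicity, $\log|F(z_0)|$ is at most the Poisson integral of $\log|F|$ over the unit circle. The Poisson kernel at $z_0$ lies between two positive constants, and $\int\log^+|F|\le\int|F|\le C$. Therefore $\int\log^+(1/|F|)\le C$. For large $N$ we have $|F|<2\delta$ wherever $|W|<\delta E$, and Chebyshev's inequality finishes the proof. □

PROOF OF THEOREM 4.1. Let $J$ be a closed arc containing no line. It suffices to prove each assertion on such arcs.

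*The case $p=0$.* In case (i) we have $E\to0$. On the set where $|x-f|\ge\delta$ we have $|W|\ge c_\delta$, so Lemma 4.4(a) gives $x\to f$ in $L_1(J)$.

In case (ii) we have $E\asymp1$. Since $|W||x-f|\ge cx^q-C$, the sequence is bounded in $L_q(J)$. A subsequence converging in measure on $J$ would thus converge in $L_1(J)$, necessarily to $f$. Then $W\to0$ in measure on $J$, contrary to Lemma 4.4(b).

In case (iii) we have $E\to\infty$, so $|\Lambda|\to\infty$ in measure by Lemma 4.4(b). By (4.7), and since $\int x$ is fixed, the measure of $\{x>0\}$ tends to zero.

*The case $p>1$, part* (i). Let $J^*$ be a closed arc without lines that contains $J$ in its interior. We have $|x'|=e^{1/p}x^{1-q/p}$ and $0\le(p-q)/(p-1)\le1$. Hölder's inequality and Lemma 4.4(a) therefore give

$$\int_{J^*}|x'|\le C\Big(\int_{J^*}e\Big)^{1/p}\le CE^{1/p}.\tag{4.10}$$

In case (i) this is $o(N)$, so $x-\omega_{N/2}*x\to0$ in $L_1(J)$. But $\omega_{N/2}*x=\omega_{N/2}*\mu$, which tends to $f$ uniformly on $J$.

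*The case $p>1$, preparation for* (ii) *and* (iii). Here $\|g\Lambda\|_1\le CE$, and Bernstein's inequality for $g\Lambda$ gives $\int_J|\Lambda'|\le CNE$. Divide $J$ into equal intervals $U$ of length between $\eta/(2N)$ and $\eta/N$. Call $U$ *good* if

$$\max_U|\Lambda|\ge2\delta E,\qquad\int_U|\Lambda'|\le\delta E,\qquad\int_Ux\le M|U|.$$

For small $\delta$ and large $N$, the other intervals have total length at most

$$C/\log(1/\delta)+C\eta/\delta+C/M.$$

Given $\epsilon\in(0,|J|/2)$, we fix $\delta$, $\eta$ and $M$ so that this is less than $\epsilon$. On a good interval $\Lambda$ has constant sign, and $\Lambda_U\le|\Lambda|\le2\Lambda_U$, where $\Lambda_U=\min_U|\Lambda|\ge\delta E$.

Suppose $z\ge0$ agrees with $x$ outside $(a,b)\subset U$, and $z^{q/p}$ is Lipschitz on $[a,b]$ with the same end values as $x^{q/p}$. Then (4.2) gives

$$\int_a^b\Lambda(z-x)\le C\int_a^b|(z^{q/p})'|^p.\tag{4.11}$$

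*Part* (iii). Let $U$ be good and $0<\tau\le1/8$. In the first and last subintervals of length $\tau|U|$, choose points $a$ and $b$ at which $x\le M/\tau$. Let $z$ equal a constant $z_0$ on $[a,b]$, except on end layers of length $\tau^2|U|$ on which $z^{q/p}$ is affine. For $z_0=0$ or $z_0=8M$, the right side of (4.11) is at most $CN^p|U|=o(E)|U|$, uniformly in $U$.

If $\Lambda>0$ on $U$, the choice $z_0=8M$ makes the left side at least $2M\delta E|U|$. This is impossible for large $N$. So $\Lambda<0$ on $U$, and the choice $z_0=0$ gives

$$\int_a^bx\le2\int_a^bz+o(1)|U|\le(4M\tau+o(1))|U|.$$

Summing over all intervals, we get $\limsup\int_J\min(x,1)\le\epsilon+(2+4M)\tau|J|$. Let $\tau\to0$ and then $\epsilon\to0$.

*Part* (ii). Now $E\asymp N^p$. The Fejér means of order $N$ of $x$ and $\mu$ coincide, and they are bounded on $J$. So $x$ has mass $O(1/N)$ on every interval $U$ of the partition. With (4.10) this gives

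$$\int_Jx^2\le\frac CN\sum_U\Big(C+\int_U|x'|\Big)\le C.$$

A subsequence converging in measure on $J$ would therefore converge to $f$ in $L_1(J)$.

Along such a subsequence we can choose good intervals $U$ on which the mean of $|x-f_U|$ tends to zero, where $f_U$ is a value of $f$ on $U$. Choose $a,b$ in the outer quarters of $U$ with $x(a),x(b)=f_U+o(1)$. On $[a,b]$ let $z^{q/p}$ be the affine interpolant of the end values of $x^{q/p}$, plus $\mathrm{sgn}\,\Lambda$ times the symmetric tent function of small height $\sigma$. Then (4.11) becomes

$$(c\sigma-o(1))N^p|U|\le(C\sigma^p+o(1))N^p|U|,$$

with $c$ and $C$ independent of $\sigma$. As $p>1$, this fails for small $\sigma$. □

**Conclusion.** For exact data of the form (1.1), the asymptotic width of a line and the rings around it are the same for $H$ and for all the measures (1.2). The objective decides the shape of the line and whether the background survives. We have not treated noisy data or lines that approach each other as $N$ grows. The analogue of Theorem 4.1 for $d\ge2$ remains open.

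## 5. Examples.

**Example 5.1.** *Fisher information on the circle.* Let $f$ be smooth. Then

$$V(P_N)\sim\frac{N^3}{24\pi}\sum_j\frac{m_j^2}{f(t_j)},$$

and the $j$th line becomes a Gaussian of variance $24\pi f(t_j)/(m_jN^3)$. Spurious satellite lines appear at $t_j\pm r_k/N$, where $\tan(r_k/2)=r_k/2$. By (2.3), each has mass asymptotic to $2\pi f(t_j)(1+4/r_k^2)/N$.

Since $p+3q=5$, every closed arc $J$ without lines satisfies

$$\liminf_{N\to\infty}\int_J|x_N-f|>0,\qquad\int_J\frac{x_N'^2}{x_N}\asymp N^2.$$

The upper bound in the second relation is Lemma 4.4(a). If the lower bound failed along a subsequence, the argument following (4.10) would give convergence on a smaller arc, contrary to Theorem 4.1(ii). So in the presence of a line, minimizing the Fisher information makes the reconstruction rough on every arc.

**Example 5.2.** *A point source in an image.* For $d=2$ and $I=H$, the $j$th source becomes a Gaussian spot of root mean square radius $(512\pi f(t_j)/m_j)^{1/2}N^{-2}$. The background around it is swept onto thin rings, the first of radius about $10.27/N$. The rings do not affect convergence in $L_1$ away from the sources.

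**Example 5.3.** *Other objectives on the circle.* Again let $f$ be smooth. The Csiszár distance $\int x|x'/x|^p$, $p>1$, recovers the background exactly when $p<2$. Nonnegative $L_q$ estimation, $q>1$, recovers it exactly when $q<5/3$. For nonnegative least squares ($I_{0,2}$) and for minimum slope ($I_{2,2}$), the estimates tend to zero in measure, although they converge weak\* to $\mu$.

## Appendix.

We use the following theorem of Frappier and Olivier (1993), under the integrability hypothesis of Grozev and Rahman (1995). *Let $\alpha>-1$, and let $z_k$ be the positive zeros of $J_\alpha$. If $F$ is even and entire of exponential type at most 2, and $z^{2\alpha+1}F(z)$ is integrable on $(0,\infty)$, then*

$$\int_0^\infty z^{2\alpha+1}F(z)\,dz=2\sum_{k\ge1}\frac{z_k^{2\alpha}}{J_\alpha'(z_k)^2}F(z_k).$$

PROOF OF LEMMA 2.3. Every term in the asserted formula is invariant under the orthogonal group, so we may assume $Q$ radial. It is then an even entire function of $|s|$ of type at most 1. With $a=(\Delta Q(0)-Q(0)\Delta B(0))/(2d)$ we can write

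$$Q(s)=(Q(0)+a|s|^2)B(s)+|s|^4G(|s|),$$

where $G$ is even and entire of type at most 1, and the last term is integrable.

The first term has integral $Q(0)\int B+a\kappa$, which is of the form $c_0Q(0)+\kappa\Delta Q(0)/(2d)$. To the second we apply the theorem with $F(z)=G(2z)$, noting that $2\alpha+1=d+3$. This gives

$$\int|s|^4G(|s|)\,ds=\sum_k\rho_kr_k^4G(r_k).$$

The right side equals $\int Q\,d\rho$, because $B$ vanishes on the spheres $|s|=r_k$. □

## References

Ben-Tal, A., J. M. Borwein, M. Teboulle (1988). A dual approach to multidimensional $L_p$ spectral estimation problems. *SIAM J. Control Optim.* **26** 985–996.

Borwein, J. M., A. S. Lewis (1991). Convergence of best entropy estimates. *SIAM J. Optim.* **1** 191–205.

Borwein, J. M., A. S. Lewis, D. Noll (1996). Maximum entropy reconstruction using derivative information, Part 1: Fisher information and convex duality. *Math. Oper. Res.* **21** 442–468.

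Budišić, M., M. Putinar (2014). Conditioning moments of singular measures for entropy maximization II: Numerical examples. arXiv:1411.0039.

Candès, E. J., C. Fernandez-Granda (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* **67** 906–956.

Donoho, D. L., I. M. Johnstone, J. C. Hoch, A. S. Stern (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

Frappier, C., P. Olivier (1993). A quadrature formula involving zeros of Bessel functions. *Math. Comp.* **60** 303–316.

Gamboa, F., E. Gassiat (1996). Sets of superresolution and the maximum entropy method on the mean. *SIAM J. Math. Anal.* **27** 1129–1152.

Grozev, G. R., Q. I. Rahman (1995). A quadrature formula involving zeros of Bessel functions as nodes. *Math. Comp.* **64** 715–725.

Holt, J. J., J. D. Vaaler (1996). The Beurling-Selberg extremal functions for a ball in Euclidean space. *Duke Math. J.* **83** 203–248.

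Lacoss, R. T. (1971). Data adaptive spectral analysis methods. *Geophysics* **36** 661–675.

Lewis, A. S. (1996). Superresolution in the Markov moment problem. *J. Math. Anal. Appl.* **197** 774–780.

Narayan, R., R. Nityananda (1986). Maximum entropy image restoration in astronomy. *Ann. Rev. Astron. Astrophys.* **24** 127–170.

Noll, D. (1995). Rates of convergence for best entropy estimates. *Statistics and Decisions* **13** 141–165.

Silver, R. N. (1992). Quantum statistical inference. Kluwer, Dordrecht.
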